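# Worst-case analysis of the lower bounds for a staff scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the staff scheduling problem of Caprara, Monaci and Toth, in which each employee has prescribed working and rest periods whose order can be chosen. These authors proposed a compact linear programming bound $L_1$ and a column generation bound $L_3\ge L_1$, and observed that the two almost always coincide. Let $\tau$ be the number of distinct working durations plus the number of distinct rest durations, minus one. For instances without special days, we prove that the supremum of $L_3/L_1$ is exactly $\tau$, for every choice of the two numbers of durations. The ratio $(1-\varepsilon)\tau$ is reached with a horizon polynomial in $\tau/\varepsilon$. With special days, the worst-case ratio over feasible instances grows linearly with the length $n$ of the horizon, already for $\tau=3$. The clique inequalities proposed for the compact model never change its bound.

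We also show that, unless P = NP, no lower bound computable in polynomial time is always within a factor $\tau^{1/2-\varepsilon}$ of $L_3$, or within a certain positive power of $n$. The same factors are excluded for approximating the minimum number of employees, even with one-day working periods and no special days.

**Key words.** staff scheduling – linear programming relaxation – column generation – worst-case ratio – hardness of approximation

## 1. Introduction

Staff scheduling problems usually admit two kinds of Integer Linear Programs. A descriptive model records when each working or rest period starts, and has polynomial size. A covering model has a variable for each complete schedule of an employee. Its *Linear Programming* (LP) relaxation is at least as strong, but calls for column generation. It is natural to ask how much the second model can gain over the first.

Caprara, Monaci and Toth [4] compared the two models on a problem from an emergency call center. There, each employee performs a prescribed collection of working periods, called *blocks*, separated by a prescribed collection of *rests*. They proved that $L_1\le L_2\le L_3$, where $L_1$ is the descriptive LP bound, $L_2$ is this bound after a family of clique inequalities is added, and $L_3$ is the covering LP bound. In their experiments, $L_1$ and $L_3$ differ on a single instance, where they are 93.25 and 93.34. They also obtained an instance with $\lceil L_3\rceil>\lceil L_1\rceil$ from a cutting stock example of Marcotte [11], and suggested that the very large numbers apparently needed there may explain the agreement seen in practice. Finally, they showed that deciding whether one employee suffices is strongly NP-complete, which excludes approximation ratios below 2.

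The descriptive LP enforces the prescribed numbers of blocks and rests only on average. Similar relaxations arise from non-proper patterns in cutting stock [13] and from non-elementary routes in vehicle routing [12]. For other staffing models, Bartholdi [1] bounded the error of LP rounding, and Di Gaspero et al. [5] proved a logarithmic inapproximability bound for shift design. Further complexity results can be found in [3, 15].

Section 2 defines the problem and the bounds. Let $n_t$ and $n_r$ be the numbers of block and rest durations, and let $\tau:=n_t+n_r-1$. In Section 3 we prove that, when there is no limit on working special days,
$$\sup L_3/L_1=\tau\qquad\text{for all } n_t,n_r\ge 1.$$
We also separate the rounded bounds on a horizon of eight days, and show that special days raise the worst-case ratio to $\Theta(n)$ on feasible instances with $n$ days. In Section 4 we consider arbitrary polynomial-time lower bounds and prove that, unless P = NP, none of them improves the guarantee $\tau$ to $\tau^{1/2-\varepsilon}$. Appendix A shows that $L_2=L_1$ on every feasible instance.

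We know of no earlier worst-case analysis of $L_3/L_1$, and of no earlier inapproximability factor above 2 for this problem. Our main contributions are the exact ratio and the polynomial hardness factor. Both constructions encode points in convex position as integers, an idea taken from Bosznay's non-averaging sets [2] (see also [14]). Nesting an instance inside itself to amplify a gap is also a known device, used for instance in [8].

## 2. The problem and its lower bounds

The planning horizon is $N:=\{1,\dots,n\}$, and days are taken modulo $n$. An instance consists of the following data.

- A number $f_j$ of employees required on each day $j\in N$, not all zero.
- A set $T$ of $n_t$ block types with distinct durations $k_t\geq1$ and *multiplicities* $b_t\ge1$.
- A set $R$ of $n_r$ rest types with distinct durations $d_r\geq1$ and multiplicities $a_r\ge 1$.
- A set $S\subseteq N$ of *special days* and a limit $s\ge0$.

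We require $\sum_t b_t=\sum_r a_r=:b$ and $\sum_t k_tb_t+\sum_r d_ra_r=n$. A *period* is a block or a rest, and a *step* is a block followed by a rest.

A *pattern* is a cyclic arrangement of $b$ steps on the horizon that uses each type exactly as often as its multiplicity and works on at most $s$ special days. We denote by $z^*$ the minimum number of patterns, repetitions allowed, such that at least $f_j$ of them work on each day $j$. This is Step 1 in [4]. It is the whole problem when there is one duty and no sequence of duties is forbidden. We consider only feasible instances. If $S=\emptyset$, every shift of a pattern is a pattern, so feasibility is automatic.

### 2.1. The covering bound

Let $\mathcal P$ be the set of patterns and $\mathcal P_j$ the set of those working on day $j$. Then
$$L_3:=\min\Big\{\sum_{P\in\mathcal P}y_P:\ \sum_{P\in\mathcal P_j}y_P\ge f_j\ (j\in N),\ y\ge0\Big\}.$$
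Give each day $j$ a *profit* $\pi_j\ge0$. If the working days of every pattern have total profit at most $\theta$, then LP duality gives
$$L_3\ge\frac1\theta\sum_{j\in N}f_j\pi_j. \tag{1}$$

### 2.2. The descriptive bound

Let $x^t_j$ and $w^r_j$ count the blocks of type $t$ and the rests of type $r$ that start on day $j$. The bound $L_1$ is the minimum of $z$ over all $x,w\ge0$ satisfying
$$\sum_{t}\sum_{h=j-k_t+1}^{j}x^t_h\ge f_j\qquad(j\in N), \tag{2}$$
$$\sum_j x^t_j=b_tz,\qquad \sum_j w^r_j=a_rz\qquad(t\in T,\ r\in R), \tag{3}$$
$$\sum_{t}\sum_{h=j-k_t+1}^{j}x^t_h+\sum_r\sum_{h=j-d_r+1}^{j}w^r_h=z\qquad(j\in N), \tag{4}$$
$$\sum_t x^t_j=\sum_r w^r_{j-d_r},\qquad \sum_r w^r_j=\sum_t x^t_{j-k_t}\qquad(j\in N), \tag{5}$$
$$\sum_{j\in S}\sum_{t}\sum_{h=j-k_t+1}^{j}x^t_h\le sz. \tag{6}$$
The model in [4] has separate variables for each of $m\ge z^*$ employees, and its LP value is the same. Indeed, summing over the employees gives a solution of (2)–(6). Conversely, an optimal solution of (2)–(6) has $z\le z^*\le m$ and can be divided equally among the employees.

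Following [4, Appendix B], we describe the solutions by closed walks. A *tour* $Q$ is a cyclic sequence of steps, each starting on the day after the previous one ends, with no restriction on how often a type is used. Its total duration is $k(Q)\,n$ for some positive integer $k(Q)$.

Equations (5) say that $(x,w)$ is a circulation in a digraph with two nodes per day, one for the start of a block and one for the start of a rest. Hence $(x,w)$ is a combination of incidence vectors of finitely many tours, with coefficients $y_Q\ge0$. By (4), $z=\sum_Qk(Q)y_Q$. In the other direction, adding incidence vectors gives the following.

**Fact 1.** *Suppose that $E$ tours of duration $n$ together cover the requirements $f_j$, use each type exactly $E$ times its multiplicity, and work on no special day. Then $L_1\le E$.*

## 3. The worst-case ratio between the bounds

We start with a small example. Let $n:=8$ and $S:=\emptyset$. There are three blocks of one day, two rests of one day and one rest of three days. One employee is required on each of the days $1,2,4,5,6,8$.

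The tour working on days $2,4,6,8$ and the tour working on days $1,5$ satisfy Fact 1, so $L_1\le2$. On the other hand, the three working days of a pattern have the same parity. Giving profit $1/3$ to the even days and $1/2$ to days 1 and 5, we obtain $L_3\ge7/3$ from (1). Thus $\lceil L_3\rceil>\lceil L_1\rceil$ does not require large numbers.

### 3.1. An upper bound

Call a sequence of consecutive steps *admissible* if it uses no type more often than its multiplicity. If $S=\emptyset$, every admissible sequence extends to a pattern, because the unused blocks and rests are equal in number and can be appended alternately.

**Proposition 1.** *If $S=\emptyset$, then $L_3\le\tau L_1$.*

*Proof.* Among the $n_t+n_r$ types, choose one of largest multiplicity $\mu$ and call it *free*. A period of the free type has cost 0. Any other period costs the reciprocal of the multiplicity of its type. Decompose an optimal solution of (2)–(6) into tours, and let $c(Q)$ be the total cost of tour $Q$. By (3),
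$$\sum_Q c(Q)\,y_Q=\tau L_1.$$

Fix a positive integer $K$. Traverse each tour $Q$ exactly $K$ times, and cut the resulting sequence of steps greedily into maximal admissible segments. This is possible because a single step is admissible.

We claim that every segment except possibly the last costs at least 1. The next step cannot be added to such a segment, so the segment uses some type exactly as often as its multiplicity. If this type is not free, its periods alone cost 1. If it is free, the segment has at least $\mu$ steps. Each step contains a period that is not of the free type, and this period costs at least $1/\mu$. The claim follows.

Hence $Q$ yields at most $Kc(Q)+1$ segments. Extend each of them to a pattern, and give this pattern weight $y_Q/K$. A segment lasts at most $n$ days, so it contains no day twice. The weighted patterns therefore cover each day at least as much as the weighted tours do. We obtain
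$$L_3\le\tau L_1+\frac1K\sum_Qy_Q,$$
and we let $K$ tend to infinity. ∎

### 3.2. A matching family of instances

The construction extends the eight-day example. Different tours lie in different residue classes, and a pattern cannot move between classes. Each of $\tau-1$ tours uses one particular type far more often than a pattern may, and the other types cannot replace it efficiently.

**Proposition 2.** *For all $n_t,n_r\geq1$ with $\tau\ge2$ and every integer $E\ge\tau$, there is an instance with $n_t$ block types, $n_r$ rest types, $S=\emptyset$, $f\in\{0,1\}^N$ and $n\le5E^{25}$ such that*
$$L_3\ge\Big(1-\frac5E\Big)\tau L_1.$$

*Proof.* Let
$$p:=\tau-1,\qquad \ell:=E^3,\qquad u:=2E^{10},\qquad \sigma_i:=E^8+iE^4+i^2\quad(i=1,\dots,p).$$
Since $p<E$, we have $E^2\sigma_i<u$.

**Fact 2.** *Let $1\le e\le p$ and $1\le h\le E^2$, and let $c_1,\dots,c_p$ be nonnegative integers with sum at most $E^2$. If $h\sigma_e\equiv\sum_ic_i\sigma_i\pmod u$, then $c_e\ge1$.*

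Both sides lie in $[0,u)$, so they are equal. No carries occur in base $E^4$, and therefore
$$\sum_i c_i=h,\qquad \sum_i c_i\,i=he,\qquad \sum_i c_i\,i^2=he^2.$$
It follows that $\sum_i c_i(i-e)^2=0$, so $c_e=h$. This proves Fact 2.

*The periods.* The *ordinary* block lasts one day, and the *ordinary* rest lasts $Eu-1$ days. In addition there are $p$ *long* types, each of multiplicity $u$. For $i<n_t$, long type $i$ is a block of $1+E\sigma_i$ days. For $n_t\le i\le p$, it is a rest of $Eu-1+E\sigma_i$ days. Thus a step lasts $Eu$ days, plus $E\sigma_i$ for each period of long type $i$ in it. Set
$$\Lambda:=Eu(\ell+2),\qquad n:=Eu\Lambda,\qquad b:=\Lambda-\sum_i\sigma_i.$$
The ordinary block and rest have multiplicities $b-(n_t-1)u$ and $b-(n_r-1)u$, both at least $\Lambda-2pu>0$. The total duration is $bEu+uE\sum_i\sigma_i=n$, as required. Moreover, $n=4E^{22}(E^3+2)\le5E^{25}$.

*The tours and the requirements.* A step is *ordinary* if both of its periods are. For $e=1,\dots,E$, we define a tour $Q_e$ starting on day $e$ and a set $F_e$ of days.

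- If $e>p$, then $Q_e$ consists of $\Lambda$ ordinary steps, and $F_e$ is the set of its working days.
- If $e\le p$, then $Q_e$ repeats the following $Eu$ times: a *run* of $\ell$ ordinary steps, and then a step made of a period of long type $e$ and an ordinary period. It ends with $E(u-\sigma_e)$ further ordinary steps. The set $F_e$ consists of the working days of the runs.

For $e\le p$, tour $Q_e$ has $\Lambda-E\sigma_e$ steps, of which $Eu$ contain a long period. Hence all tours have duration $n$. Together they have $Eb$ steps and $Eu$ periods of each long type, so the ordinary types are also used $E$ times their multiplicities. Let $f_j:=1$ on $F_1\cup\dots\cup F_E$ and $f_j:=0$ elsewhere. By Fact 1, $L_1\le E$.

All days of $F_e$ are congruent to $e$ modulo $E$, and any two of them are at cyclic distance at least $Eu$. For $e\le p$, number the runs by $h=0,\dots,Eu-1$. Every working day $j$ of run $h$ satisfies
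$$(j-e)/E\equiv h\sigma_e\pmod u. \tag{7}$$

*The profits.* Give each day of $F_e$ profit $1/(\ell u)$ if $e\le p$, and $1/\Lambda$ if $e>p$. Other days have profit 0. The total profit is
$$pE+(E-p)\ge\tau(E-1).$$
We show that every pattern $P$ collects at most $1+4/E$.

Consider first the long blocks of $P$, of which there are at most $pu$. Each lasts at most $Eu$ days, so it contains at most one day of each $F_e$. Its profit is therefore at most $p/(\ell u)+E/\Lambda\le\tau/(\ell u)$. Altogether the long blocks collect at most $p\tau/\ell\le1/E$.

Consider now the ordinary blocks. Since $E$ divides $n$ and the duration of every step, all blocks of $P$ start in one residue class $e$ modulo $E$. The ordinary blocks thus collect profit only from $F_e$. If $e>p$, they collect at most 1.

If $e\le p$, let $h_1<\dots<h_g$ be the runs that have a working day covered by an ordinary block of $P$. Choose one such day in each run, say $j_1<\dots<j_g$. For $\kappa<g$, the days $j_\kappa,\dots,j_{\kappa+1}-1$ form a sequence of complete steps of $P$, and these sequences are disjoint. Let $c_i$ be the number of periods of long type $i$ in the $\kappa$th sequence. By (7),
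$$(h_{\kappa+1}-h_\kappa)\,\sigma_e\equiv\sum_ic_i\sigma_i\pmod u.$$
By Fact 2, one of the following holds for each $\kappa$.

- $c_e\ge1$. This happens at most $u$ times.
- $h_{\kappa+1}-h_\kappa>E^2$. This happens at most $Eu/E^2=u/E$ times.
- $\sum_ic_i>E^2$. This happens at most $pu/E^2\le u/E$ times.

Hence $g\le1+u+2u/E\le u(1+3/E)$. Each run has total profit $1/u$, so the ordinary blocks collect at most $1+3/E$.

By (1) and $L_1\le E$, we conclude that $L_3/L_1\ge\tau(E-1)/(E+4)\ge\tau(1-5/E)$. ∎

**Corollary 1.** *For all $n_t,n_r\ge1$, the supremum of $L_3/L_1$ over instances with $n_t$ block types, $n_r$ rest types and $S=\emptyset$ is $n_t+n_r-1$.*

For $\tau=1$, this follows from Proposition 1 and $L_3\ge L_1$.

In terms of the horizon, the distinctness of the durations gives $\tau\le2\sqrt n$, so $L_3/L_1\le2\sqrt n$ when $S=\emptyset$. Taking $E:=10\tau$ gives instances with ratio $\Omega(n^{1/25})$. We have not tried to optimize this exponent.

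The gap in Proposition 2 cannot be reduced by local cuts. Consider any window of $n/(2E)$ consecutive days. It meets at most $\Lambda/(2E)+2\le\Lambda-2pu$ steps of $Q_e$, and at most $u(\ell+2)/(2\ell+2)+2\le u$ of them contain a long period. These steps are admissible, so $Q_e$ agrees with some pattern on the window. The solution of value $E$ therefore satisfies every inequality $\gamma x+\delta w\le\eta z$ that holds for all patterns (with $z=1$) and involves only starting days within one such window.

### 3.3. The effect of special days

Proposition 1 relies on extending a segment to a pattern. Special days can prevent this, and the ratio is then no longer bounded in terms of $\tau$.

**Proposition 3.** *Every feasible instance satisfies $L_3\le nL_1$. For every multiple $n$ of 48, there is a feasible instance with special days, $n_t=1$ and $n_r=3$ such that $L_3\ge nL_1/96$.*

*Proof.* Covering each day separately gives $L_3\le\sum_jf_j$. By (2) and (4), $L_1\ge\max_jf_j$. This proves the first claim.

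Let $n=48h$. There are $5h+1$ blocks of one day. The rests last 5, 7 and 11 days, with multiplicities $2$, $3h$ and $2h-1$, respectively. We say that days $2y$ and $2y+1$ have *position* $y$, taken modulo $24h$. A step preserves the parity of the day and advances the position by 3, 4 or 6.

Set $s:=0$. An odd day is special unless its position is a multiple of 3. An even day is special unless its position belongs to one of
$$A_1:=\{0,4,\dots,24h-4\},\quad A_2:=\{3,9,\dots,12h+3\},\quad A_3:=\{12h+3,12h+7,\dots,24h+3\}.$$
One employee is required on the even days in positions $12,24,\dots,12h$, and none on the other days.

Take one tour on the even days that visits $A_1$ by $6h$ advances of 4. Take a second tour on the odd days, starting from position 0, with four advances of 3 and $4h-2$ advances of 6. By Fact 1, $L_1\le2$.

A pattern must advance by 4 at some point, so it cannot work on the odd days. On the even days, an advance of 6 preserves the parity of the position and changes its residue modulo 4. It therefore has no end in $A_1$ and at most one end in $A_3$. So it has an end in $A_2\setminus A_3$, and it must be one of the $2h$ arcs joining consecutive positions of $A_2$.

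A pattern uses all but one of these arcs. Each required position $12i$ lies strictly inside its own arc, from $12i-3$ to $12i+3$. Hence a pattern works on at most one required day.

Finally, position $12i$ is covered by the pattern that traverses $A_2$ and then $A_3$, with that arc replaced by two advances of 3. The instance is thus feasible, and $L_3=h=n/48$. ∎

## 4. A limit for all polynomial-time bounds

By Proposition 1, when $S=\emptyset$ one can compute in polynomial time a number between $L_3/\tau$ and $z^*$, namely $L_1$. We now show that a polynomial loss in $\tau$ is unavoidable.

Let $\chi(G)$ and $\chi_f(G)$ be the chromatic number and the fractional chromatic number of a graph $G$ with $\nu$ vertices. We use two known results.

- Lovász [10] proved that $\chi(G)\le(1+\ln\nu)\chi_f(G)$.
- Zuckerman [16], building on Feige and Kilian [6], proved that for every $\varepsilon>0$ it is NP-hard to approximate $\chi(G)$ within a factor $\nu^{1-\varepsilon}$.

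**Proposition 4.** *Fix an integer $D\ge1$. Given a graph $G$ with $\nu$ vertices, none of them isolated, one can construct in polynomial time an instance with one-day blocks, $S=\emptyset$, $f\in\{0,1\}^N$ and $\tau=O(\nu^{2D+1})$ such that*
$$\big(\chi_f(G)/2\big)^D\le L_3\le z^*\le\chi(G)^D.$$
*For $D=1$, the instance has $n=O(\nu^{70})$.*

*Proof.* We define graphs $G_1,\dots,G_D$, starting from $G_1:=G$ with vertices $1,\dots,\nu$. A *checkpoint* of level $\lambda$ is a pair $(v,i)$, where $v$ is a vertex of $G_\lambda$ and $0\le i\le\nu$. Checkpoints of one level are ordered lexicographically.

The graph $G_{\lambda+1}$ is a disjoint union of copies of $G$, one for each checkpoint of level $\lambda$. That checkpoint is the *parent* of all checkpoints in its copy. The vertices of $G_{\lambda+1}$ are numbered $1,2,\dots$ copy by copy, in the order of the parents, so the parent map is nondecreasing. Checkpoints of level $D$ are called *leaves*. Each leaf has one ancestor on every level, counting itself on level $D$.

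*The items.* Each level $\lambda$ has the following *items*, which are nonnegative vectors in $\mathbb Z^9$.

- For each edge $\{v_1,v_2\}$ of $G_\lambda$ and each index $i=1,\dots,\nu$, there is an *edge item*
$$(0,\,1,\,i,\,i^2,\,\alpha,\,\gamma,\,\alpha^2,\,\alpha\gamma,\,\gamma^2),\qquad\alpha:=v_1+v_2,\quad\gamma:=v_1v_2.$$
Let $W(v,i)$ be the set of edge items with index $i$ whose edge contains $v$.
- For each vertex $v$, there is a *spacer* $(1,0,\dots,0)$.
- For each vertex $v$, there is a *jump*, equal to a spacer plus the sum of all items in $W(v,1),\dots,W(v,\nu)$.

Let $X(v,i)$ be the sum of the jumps of the vertices smaller than $v$ and of the items in $W(v,1),\dots,W(v,i)$. Along the order of the checkpoints, these vectors are distinct and coordinatewise nondecreasing.

**Fact 3.** *If $I$ is a stable set of $G_\lambda$, the items of level $\lambda$ can be ordered so that every $X(v,i)$ with $v\in I$ is a partial sum.*

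Scan the vertices in increasing order. For $v\notin I$, list its jump. For $v\in I$, list $W(v,1),\dots,W(v,\nu)$ and then its spacer. Since $I$ is stable, no item is listed twice. Appending the unused items proves Fact 3.

**Fact 4.** *For $i<i'$, the only set of items of level $\lambda$ with sum $X(v,i')-X(v,i)$ is $W:=W(v,i+1)\cup\dots\cup W(v,i')$.*

Let $W'$ have the same sum as $W$. By the first coordinate, $W'$ contains only edge items. The quantity
$$(v^2-\alpha v+\gamma)^2=(v-v_1)^2(v-v_2)^2$$
is a linear function of an edge item. It is nonnegative and sums to zero over $W$, hence also over $W'$. So every edge occurring in $W'$ contains $v$.

For an edge item of index $h$, the quantity $(h-i-\frac12)(h-i'-\frac12)$ is also a linear function of the item. Among the items whose edge contains $v$, it is negative on $W$ and positive elsewhere. Thus $W$ is the only subset of these items that minimizes its sum, and $W'=W$. This proves Fact 4.

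*The instance.* Embed all items in $\mathbb Z^{9D}$, with separate coordinates for each level. Let $B$ be one more than the largest coordinate of the sum of all items. As usual in reductions to numerical problems [7, 9], encode a vector $\xi$ by
$$\varphi(\xi):=\sum_{c=1}^{9D}\xi_cB^c.$$
For each item $\xi$, introduce a block of one day and a rest of $\varphi(\xi)-1$ days. Rests of equal duration form one type. A pattern then corresponds to a starting day and an ordering of the items, where item $\xi$ is a step of $\varphi(\xi)$ days.

A leaf with ancestors $c_1,\dots,c_D$ is assigned the day $1+\varphi(X(c_1),\dots,X(c_D))$. These days lie in $\{1,\dots,n\}$ and increase strictly with the leaf. We set $f_j:=1$ on these days and $f_j:=0$ elsewhere.

Level $\lambda$ has $(\nu(\nu+1))^{\lambda-1}$ copies of $G$, each with at most $\nu^3$ items. Hence $\tau=n_r=O(\nu^{2D+1})$. For fixed $D$, both $B$ and $n<B^{9D+1}$ are polynomial in $\nu$. For $D=1$, we have $B=O(\nu^7)$ and $n=O(\nu^{70})$.

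*The upper bound.* Fix an optimal coloring of $G$ and use it in every copy. Choose one color for each level, and consider the leaves whose ancestor on each level has a vertex of the chosen color. Fact 3 gives an ordering of the items of each level.

As we go through these leaves in increasing order, the ancestor on each level is nondecreasing. We can therefore pass from one leaf to the next by advancing in each of the $D$ orderings. The merged ordering, started on day 1 and completed by the remaining items, is a pattern that works on the days of all these leaves. The $\chi(G)^D$ choices of colors cover every leaf, so $z^*\le\chi(G)^D$.

*The lower bound.* By LP duality, there are weights $\omega_v\ge0$ on the vertices of $G$, with total $\chi_f(G)$, such that each stable set has weight at most 1. Use these weights in every copy, and give checkpoint $(v,i)$ weight $\omega_v$. The profit of the day of a leaf is the product of the weights of its $D$ ancestors, and other days have profit 0. The total profit is $((\nu+1)\chi_f(G))^D$.

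Fix a pattern $P$. Call a checkpoint *reached* if it is an ancestor of a leaf on whose day $P$ works.

**Fact 5.** *In each copy of $G$, the reached checkpoints have total weight at most $2\nu$.*

Let the copy belong to level $\lambda$. For each of its vertices $v$ with a reached checkpoint, let $(v,i_v)$ and $(v,i'_v)$ be the first and the last one, and set $J_v:=\{i_v+1,\dots,i'_v\}$. For the other vertices, set $J_v:=\emptyset$.

If $J_v\ne\emptyset$, choose working days $j_v<j'_v$ of $P$ that belong to leaves descending from these two checkpoints. The steps of $P$ from day $j_v$ to day $j'_v$ have total duration $j'_v-j_v$. The sum of their items and the difference of the two leaf vectors thus have the same image under $\varphi$. Both vectors have all coordinates in $[0,B)$, so they are equal. By Fact 4, these steps use all items of $W(v,i)$ for every $i\in J_v$.

The intervals $[j_v,j'_v]$ of different vertices are disjoint, and $P$ uses each item once. For adjacent $v$ and $v'$, the sets $W(v,i)$ and $W(v',i)$ share an item, so $J_v\cap J_{v'}=\emptyset$. Hence $\{v:i\in J_v\}$ is stable for each $i=1,\dots,\nu$. The reached checkpoints therefore have weight at most
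$$\sum_v\omega_v(|J_v|+1)\le\nu+\chi_f(G)\le2\nu.$$
This proves Fact 5.

The parent of a reached checkpoint is reached. Applying Fact 5 level by level, we find that $P$ collects profit at most $(2\nu)^D$. By (1), $L_3\ge(\chi_f(G)/2)^D$. ∎

**Proposition 5.** *Fix $0<\varepsilon<1/2$, and let $\rho$ be either $\tau^{1/2-\varepsilon}$ or $n^{1/100}$. Unless P = NP, no polynomial-time algorithm computes for every instance a number $Z$ with*
$$L_3/\rho\le Z\le z^*.$$
*In particular, neither $L_3$ nor $z^*$ can be approximated within a factor $\rho$. This holds even for instances with one-day blocks, $S=\emptyset$ and $f\in\{0,1\}^N$.*

*Proof.* Given a graph with at least one edge, delete its isolated vertices, which does not change $\chi$. Apply such an algorithm to the instance of Proposition 4. By Lovász's inequality,
$$\frac{\chi(G)}{2(1+\ln\nu)\,\rho^{1/D}}\le Z^{1/D}\le\chi(G).$$

For $\rho=\tau^{1/2-\varepsilon}$, take $D:=\lceil1/\varepsilon\rceil$. Then
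$$\rho^{1/D}=O\big(\nu^{(2+1/D)(1/2-\varepsilon)}\big)=O\big(\nu^{1-3\varepsilon/2}\big).$$
For $\rho=n^{1/100}$, take $D:=1$. Then $\rho=O(\nu^{0.7})$.

In both cases there is a fixed $\delta>0$ such that $Z^{1/D}$ approximates $\chi(G)$ within $\nu^{1-\delta}$ for all sufficiently large $\nu$. Smaller graphs can be colored by enumeration. By Zuckerman's theorem, P = NP. ∎

For $S=\emptyset$, Propositions 1 and 5 place the best exponent of $\tau$ achievable by a polynomial-time bound between $1/2$ and $1$, assuming P ≠ NP. Its exact value remains open.

## Appendix A

Let $k_{\min}$ and $d_{\min}$ be the shortest block and rest durations. The bound $L_2$ of [4] is obtained by imposing, on the variables of each employee, the clique inequalities
$$\sum_t\sum_{h=j-k_t+k_{\min}}^{j+\ell}x^t_h+\sum_r\sum_{h=j-d_r+\ell+1}^{j+k_{\min}-1}w^r_h\le z, \tag{8}$$
for $j\in N$ and $\ell=-1,\dots,k_{\min}+d_{\min}-1$. Empty sums are zero.

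**Proposition 6.** *Every nonnegative solution of (4) and (5) satisfies all inequalities (8) with equality. Hence $L_2=L_1$.*

*Proof.* By the decomposition of Section 2.2, it suffices to show that the left-hand side of (8) equals $k(Q)$ for each tour $Q$. Repeat $Q$ indefinitely in both directions, with days indexed by $\mathbb Z$, and fix an integer $J\equiv j\pmod n$. Call a block *late* if it starts after day $J+\ell$. Call a rest *late* if it starts after day $J+k_{\min}-1$.

Since $\ell\ge-1$, a late block is followed by a late rest. Since $\ell\le k_{\min}+d_{\min}-1$, a late rest is followed by a late block. Therefore exactly one period is not late and has a late successor.

A block of type $t$ starting on day $h$ has this property if and only if $J-k_t+k_{\min}\le h\le J+\ell$. A rest of type $r$ starting on day $h$ has it if and only if $J-d_r+\ell+1\le h\le J+k_{\min}-1$. These are the ranges in (8). Summing over $J=j,\,j+n,\dots,\,j+(k(Q)-1)n$ gives the value $k(Q)$.

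The variables of each employee in [4] satisfy (4) and (5), so adding (8) leaves the LP unchanged. ∎

All results of Section 3 therefore hold with $L_2$ in place of $L_1$.
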